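# A Short Proof of the Relaxation and Rounding Theorems for Helmholtz Cloaking at Small Wave Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the design of a cloak from finitely many materials, governed by the Helmholtz equation with a radiation condition in three dimensions or a Robin condition in two. For sufficiently small wave numbers, Leyffer, Manns, and Winckler showed that the continuous relaxation has a minimizer and that its minimum equals the infimum of the integer problem. They also showed that sum-up rounding on order-conserving grids recovers the limiting objective value of weak\* convergent relaxed designs. We give one short proof of these results for both state equations. A contraction estimate bounds the state error by a compact operator applied to the control error times one fixed field, so that no limit has to be taken in the differential equation. The required properties of the rounding are proved directly.

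## 1 Introduction

A cloak is an arrangement of materials in a design region $D_c$ whose scattered wave cancels a given incident wave, as far as possible, in a protected region $D_o$. With finitely many materials, its design is a mixed-integer PDE-constrained optimization (MIPDECO) problem. Haslinger and Mäkinen [7] study a relaxation of such a problem in the context of topology optimization. Leyffer, Manns, and Winckler [11] prove, for small wave numbers, that the relaxed minimum is attained and equals the integer infimum (Theorems 4.6 and 4.9). They also prove the convergence of a scheme based on sum-up rounding (SUR) (Theorem 4.10). Throughout, references to [11] are to the preprint of December 2019.

Results of this kind rest on two facts: the state depends continuously on the control in the weak\* topology, and the rounding error tends to zero in that topology. The abstract theorems in [9] and [12, Theorem 2.12] assume such continuity. In [11] it is proved separately for each state equation, by deriving a uniform bound, extracting convergent subsequences of states, passing to the limit in the product of control and state, and identifying the limit by uniqueness. The second fact is quoted there from [13], which builds on the analysis of Sager's algorithm [14] in [8, 15]. A later variant [2, Lemma 7] uses cell averages and Lebesgue's differentiation theorem.

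We keep this division into two facts and give a direct proof of each. For small wave numbers, both state equations take the form $v=u_0+G(wv)$. Here $v$ is the total field, $G$ is compact, and the right-hand side contracts in $v$ with a factor $\theta<1$ that does not depend on the control $w$. Subtracting two such equations gives

$$\|v'-v\|\le\frac{1}{1-\theta}\,\big\|G\big((w'-w)v\big)\big\|.$$

The field $v'$ does not occur on the right, so weak\* continuity follows at once from the compactness of $G$. This inequality replaces the Lipschitz estimate, the bootstrapping, and the subsequence arguments in Proposition 2.5 and Lemmas 4.5 and 4.8 of [11]. Only the constant-coefficient Helmholtz equation has to be solved, and neither unique continuation nor the Fredholm alternative is needed. For SUR, a one-sided induction and a test against grid cells suffice. They also show that the consistency assumption in [11, Theorem 4.10] can be omitted.

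The tools are not new. The inequality is an instance of the uniform contraction principle [4, Chap. 2]. The rounding bound is due to Sager, Bock, and Diehl [15], and its application to blocks of consecutive cells is due to Manns and Kirches [13]. Our contribution is the shorter proof of the cloaking theorems.

### 1.1 Structure of the Paper

Section 2 brings the two state equations into a common form, and Section 3 states the design problems. Section 4 treats the rounding and proves the theorems. Its last subsection, on which nothing else depends, concerns larger wave numbers. Section 5 concludes.

### 1.2 Notation

Fields are complex-valued and controls are real-valued. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(D)$, and we also use $\|\cdot\|$ for the operator norm on this space. The symbol $\rightharpoonup^*$ denotes weak\* convergence in $L^\infty$, and $\lambda$ is the Lebesgue measure. The unit vectors of $\mathbb R^M$ are $e_1,\dots,e_M$, and $|\cdot|_\infty$ is its maximum norm. Controls and source terms are extended by zero where necessary.

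## 2 State Equation

The following assumptions are in force throughout.

**Assumption 2.1** (Domain). *The set $D\subset\mathbb R^d$, $d\in\{2,3\}$, is a bounded domain. If $d=2$, the trace map $H^1(D)\to L^2(\partial D)$ is bounded and the embedding of $H^1(D)$ into $L^2(D)$ is compact.*

Both properties are also used in [11, Lemma 4.8], and both hold for Lipschitz domains.

**Assumption 2.2** (Data). *We are given a wave number $k_0>0$, a nonnegative $q\in L^\infty(D)$, an incident field $u_0\in L^2(D)$, Borel sets $D_c,D_o\subset D$, and material constants $0\le\nu_1<\dots<\nu_M$ with $M\ge2$.*

We put $\nu=(\nu_1,\dots,\nu_M)$ and define the set of admissible controls

$$\mathfrak D=\{w\in L^\infty(D):\ \nu_1\le w\le\nu_M\text{ a.e. in }D_c,\ \ w=0\text{ a.e. in }D\setminus D_c\}.$$

The choice $D_c=D$ is allowed. It covers those statements of [11] in which controls and grids are defined on all of $D$.

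For $w\in\mathfrak D$, the scattered field $u$ satisfies $-\Delta u-k_0^2(1+qw)u=k_0^2qwu_0$, that is,

$$-\Delta u-k_0^2u=g\qquad\text{with}\qquad g=k_0^2qw(u+u_0). \tag{2.1}$$

We first consider an arbitrary source $g\in L^2(D)$ and denote the restriction of the solution to $D$ by $Kg$.

### 2.1 Sommerfeld Radiation Condition

For $d=3$, the equation is posed on $\mathbb R^3$ for $u\in H^2_{loc}(\mathbb R^3)$, which includes the transmission conditions on $\partial D$. The radiation condition is $r(\partial_ru-ik_0u)\to0$ as $r=|x|\to\infty$, uniformly in the direction. (The factor $\sqrt r$ printed in [11] is the one for two dimensions.)

We use the classical fact that this constant-coefficient problem has exactly one solution, namely the volume potential

$$u(x)=\int_D\Phi(x,y)g(y)\,\mathrm dy,\qquad \Phi(x,y)=\frac{e^{ik_0|x-y|}}{4\pi|x-y|};$$

see [5, Sects. 2.2 and 8.2]. The number $\|\Phi\|_{L^2(D\times D)}$ is finite and independent of $k_0$. Hence $K$ is a Hilbert–Schmidt operator on $L^2(D)$. In particular, it is compact, and

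$$\|K\|\le\|\Phi\|_{L^2(D\times D)}. \tag{2.2}$$

### 2.2 Robin Boundary Condition

For $d=2$, we impose $\partial u/\partial n-ik_0u=0$ on $\partial D$. Thus we seek $u\in H^1(D)$ with

$$a(u,\varphi):=(\nabla u,\nabla\varphi)-k_0^2(u,\varphi)-ik_0(u,\varphi)_{L^2(\partial D)}=(g,\varphi)\quad\text{for all }\varphi\in H^1(D).$$

A standard consequence of Assumption 2.1 is Friedrichs' inequality: $c\|u\|_{H^1(D)}^2\le\|\nabla u\|^2+\|u\|^2_{L^2(\partial D)}$ for some $c=c(D)\in(0,1]$. For $k_0\le c/2$ it gives

$$\operatorname{Re}\big((1+i)a(u,u)\big)=\|\nabla u\|^2+k_0\|u\|^2_{L^2(\partial D)}-k_0^2\|u\|^2\ge\frac{ck_0}{2}\|u\|^2_{H^1(D)}.$$

By the Lax–Milgram lemma there is a unique solution, and

$$\|Kg\|_{H^1(D)}\le\frac{2\sqrt2}{ck_0}\|g\|. \tag{2.3}$$

The compact embedding makes $K$ compact on $L^2(D)$ in this case too.

### 2.3 Common Fixed-Point Form

In both cases we define the compact operator $G$ on $L^2(D)$ by $Gg=k_0^2K(qg)$. We call $k_0$ *small* if $k_0\le c/2$ in the case $d=2$ and if, in either case,

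$$\theta:=\nu_M\|G\|<1.$$

By (2.2) and (2.3), $\theta=O(k_0^2)$ for $d=3$ and $\theta=O(k_0)$ for $d=2$. Thus every sufficiently small $k_0>0$ qualifies. For $d=3$ it suffices that $k_0^2\nu_M\|q\|_{L^\infty}\|\Phi\|_{L^2(D\times D)}<1$, which is weaker than the condition in [11, Proposition 2.5].

**Proposition 2.3.** *Let $k_0$ be small and $w\in\mathfrak D$. Then the state equation has a unique solution $u$. Its restriction $S(w)=u|_D$ lies in $H^2(D)$ for $d=3$ and in $H^1(D)$ for $d=2$. The total field $v=S(w)+u_0$ satisfies*

$$v=u_0+G(wv). \tag{2.4}$$

*Proof.* By (2.1), the total field of any solution satisfies (2.4), and $u$ is the field generated by the source $k_0^2qwv$. Conversely, if $v\in L^2(D)$ satisfies (2.4), this source generates a solution of (2.1) with the stated regularity. The right-hand side of (2.4) is a contraction on $L^2(D)$ with factor $\theta$, so there is exactly one such $v$. □

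## 3 Optimal Design of Cloaks

Let $J(u)=\frac12\|u+u_0\|^2_{L^2(D_o)}$. After elimination of the state, the integer problem reads

$$\inf\big\{J(S(w)):\ w\in\mathfrak D,\ w(x)\in\{\nu_1,\dots,\nu_M\}\text{ for a.a. }x\in D_c\big\}, \tag{P}$$

and its continuous relaxation is

$$\min\big\{J(S(w)):\ w\in\mathfrak D\big\}. \tag{R}$$

The set $\mathfrak D$ is nonempty and bounded. It is weak\* closed because its constraints can be tested against indicator functions. Since $L^1(D)$ is separable, the Banach–Alaoglu theorem shows that $\mathfrak D$ is weak\* sequentially compact.

## 4 Solving the MIPDECO

We first describe the rounding and estimate its error. We then prove the continuity of $S$ and combine the two results.

### 4.1 Multidimensional Sum-Up Rounding

A *grid* is an ordered partition $T=(T_1,\dots,T_N)$ of $D_c$ into Borel sets, called cells, which may be empty. We put $h(T)=\max_i\lambda(T_i)$.

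**Definition 4.1** (cf. [11, 13]). *A sequence of grids $(T^{(n)})_{n\ge0}$ with $T^{(0)}=(D_c)$ is an* order-conserving domain dissection *if*

1. *each cell of $T^{(n)}$ is a union of consecutive cells of $T^{(n+1)}$;*
2. *$h(T^{(n)})\to0$; and*
3. *the cells of all the grids together generate the Borel $\sigma$-algebra of $D_c$.*

Such a sequence always exists. Enclose $D_c$ in a half-open cube, subdivide dyadically, list the children of each cube in the place of their parent, and intersect all cubes with $D_c$.

A *relaxed control* is a measurable function $\alpha:D_c\to[0,1]^M$ whose entries sum to one. Every $w\in\mathfrak D$ equals $\nu\cdot\alpha$ for some relaxed control: take $\alpha_M=(w-\nu_1)/(\nu_M-\nu_1)$ and $\alpha_1=1-\alpha_M$.

**Algorithm 1** (SUR [13, 14]). *Input:* a relaxed control $\alpha$ and a grid $T$. Set $E_0=0\in\mathbb R^M$. For $i=1,\dots,N$:

1. Put $\gamma_i=E_{i-1}+\int_{T_i}\alpha\,\mathrm dx$, and let $j$ be the index of a largest entry of $\gamma_i$.
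2. Put $\omega=e_j$ on $T_i$ and $E_i=\gamma_i-\lambda(T_i)e_j$.

*Output:* $\omega=\operatorname{SUR}(\alpha,T)$.

The control $\nu\cdot\omega$ is feasible for (P), and $E_i=\int_{T_1\cup\dots\cup T_i}(\alpha-\omega)\,\mathrm dx$.

### 4.2 Properties of Sum-Up Rounding

**Proposition 4.2.** *Let $(T^{(n)})_n$ be an order-conserving domain dissection, let $(\alpha_n)_n$ be any sequence of relaxed controls, and let $\omega_n=\operatorname{SUR}(\alpha_n,T^{(n)})$. Then $\alpha_n-\omega_n\rightharpoonup^*0$.*

*Proof.* Consider one run of Algorithm 1, with $h=h(T)$. The entries of each $E_i$ sum to zero. Those of $\gamma_i$ therefore sum to $\lambda(T_i)$, so the largest is nonnegative. Hence the selected entry of $E_i$ is at least $-h$, while the other entries are no smaller than in $E_{i-1}$. By induction, all entries of $E_i$ are at least $-h$. As they sum to zero, $|E_i|_\infty\le(M-1)h$.

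Now fix a cell $A$ of any grid. In every later grid, $A$ is a union of consecutive cells, so the integral of the error over $A$ is a difference of two of the vectors $E_i$. Thus

$$\Big|\int_A(\alpha_n-\omega_n)\,\mathrm dx\Big|_\infty\le2(M-1)\,h(T^{(n)})\to0 .$$

Since $|\alpha_n-\omega_n|_\infty\le1$, it remains to check that the indicators of the cells span a dense subspace of $L^1(D_c)$. Let a real $\psi\in L^\infty(D_c)$ have integral zero over every cell. The cells and the empty set form a generator of the Borel $\sigma$-algebra that is closed under intersections and contains $D_c$. Finite measures that agree on such a generator are equal [3, Sect. 10]. Applied to $\psi^+\mathrm dx$ and $\psi^-\mathrm dx$, this gives $\psi=0$, and density follows from the Hahn–Banach theorem. □

### 4.3 Approximation Result for Both State Equations

The next lemma transfers the approximation from the controls to the states.

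**Lemma 4.3.** *Let $k_0$ be small. If $w_n,w\in\mathfrak D$ and $w_n\rightharpoonup^*w$, then $S(w_n)\to S(w)$ in $L^2(D)$, and hence $J(S(w_n))\to J(S(w))$.*

*Proof.* Let $v_n$ and $v$ be the total fields. By (2.4),

$$v_n-v=G\big(w_n(v_n-v)\big)+G\big((w_n-w)v\big).$$

The first term on the right has norm at most $\theta\|v_n-v\|$. Therefore

$$\|S(w_n)-S(w)\|=\|v_n-v\|\le\frac1{1-\theta}\,\big\|G\big((w_n-w)v\big)\big\|. \tag{4.1}$$

For every $\varphi\in L^2(D)$ we have $v\overline\varphi\in L^1(D)$, so $(w_n-w)v$ tends to zero weakly in $L^2(D)$. Since $G$ is compact, the right-hand side of (4.1) tends to zero. □

We can now prove the main theorem, which comprises Theorems 4.6 and 4.9 of [11]. The latter is read with the Robin condition, to which its section is devoted.

**Theorem 4.4.** *Let $k_0$ be small. For either state equation, (R) has a minimizer $w^*$. Its state lies in $H^2(D)$ in the Sommerfeld case and in $H^1(D)$ in the Robin case. Moreover,*

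$$\inf\,(\mathrm P)=\min\,(\mathrm R).$$

*Proof.* By Lemma 4.3, $J\circ S$ is weak\* sequentially continuous on the weak\* sequentially compact set $\mathfrak D$. It therefore attains its minimum at some $w^*=\nu\cdot\alpha$, and Proposition 2.3 gives the regularity of the state.

Choose an order-conserving domain dissection and put $w_n=\nu\cdot\operatorname{SUR}(\alpha,T^{(n)})$. These controls are feasible for (P), and $w_n\rightharpoonup^*w^*$ by Proposition 4.2. Lemma 4.3 yields

$$\min\,(\mathrm R)\le\inf\,(\mathrm P)\le\lim_{n\to\infty}J(S(w_n))=J(S(w^*))=\min\,(\mathrm R).\qquad\square$$

**Remark 4.5.** Lemma 4.5 of [11] asserts convergence of the states in $H^2(D)$. The theorems do not require this, and it fails in general. Take $M=2$, $w=(\nu_1+\nu_2)/2$ on $D_c$, and controls $w_n\rightharpoonup^*w$ that are feasible for (P). By (2.1), convergence in $H^2(D)$ would force $\|q(w_n-w)v\|\to0$. Since $|w_n-w|=(\nu_2-\nu_1)/2$ on $D_c$, this means $qv=0$ there. Then $v=u_0$ by (2.4), so this is possible only if $qu_0=0$ a.e. in $D_c$.

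### 4.4 Asymptotics of the Optimization Algorithm

In iteration $n$, the algorithm of [11] computes a control $w_n^R=\nu\cdot\alpha_n$ from a discretization of (R) and rounds it to $w_n^S=\nu\cdot\operatorname{SUR}(\alpha_n,T^{(n)})$. The following statement contains [11, Theorem 4.10]. The relaxed controls $\alpha_n$ are arbitrary and need not converge.

**Theorem 4.6.** *Let $k_0$ be small, and let $(T^{(n)})_n$ be an order-conserving domain dissection. If $w_n^R\rightharpoonup^*w$ along a subsequence, then along the same subsequence*

$$w_n^S\rightharpoonup^*w,\qquad S(w_n^S)\to S(w)\text{ in }L^2(D),\qquad J(S(w_n^S))\to J(S(w)).$$

*Proof.* We have $w\in\mathfrak D$ because $\mathfrak D$ is weak\* closed. Proposition 4.2 gives $w_n^R-w_n^S\rightharpoonup^*0$, which proves the first claim. The other two follow from Lemma 4.3. □

### 4.5 Larger Wave Numbers

The proof of the theorems of [11] is now complete. As a supplement, we show that smallness can be dropped if well-posedness for variable coefficients is taken as known. The device comes from Anselone's theory of collectively compact operators [1].

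**Proposition 4.7.** *Let $k_0>0$. Suppose that for all $w\in\mathfrak D$ and $g\in L^2(D)$ the equation $-\Delta u-k_0^2(1+qw)u=g$, with the radiation or Robin condition, has a unique solution. Suppose also that each operator $K_w:g\mapsto u|_D$ is compact on $L^2(D)$. Then the conclusions of Lemma 4.3 and Theorems 4.4 and 4.6 hold.*

*Proof.* Only Lemma 4.3 needs a new argument. Let $w_n\rightharpoonup^*w$ in $\mathfrak D$, and define $A_ng=k_0^2K_w(q(w_n-w)g)$. As before, compactness gives $A_ng\to0$ for each $g$. The $A_n$ are uniformly bounded, so this convergence is uniform on compact sets. All $A_n$ map the unit ball into one compact set, whence $\|A_n^2\|\to0$.

Subtracting the state equations shows that $z_n=v_n-v$ satisfies $z_n=A_n(v+z_n)$. Substituting this identity into itself gives $z_n=A_nv+A_n^2(v+z_n)$, and so

$$(1-\|A_n^2\|)\,\|z_n\|\le\|A_nv\|+\|A_n^2\|\,\|v\|\to0.\qquad\square$$

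For the Robin problem on a Lipschitz domain, the hypothesis holds for every $k_0>0$. Indeed, $1+qw$ is bounded above and below by positive constants, so [6, Theorem 2.4] gives unique solvability with a bounded solution operator $L^2(D)\to H^1(D)$.

## 5 Conclusion

For small wave numbers, the relaxation and rounding theorems of [11] follow from the estimate (4.1) and a one-sided bound on the accumulated rounding error. The Helmholtz equation enters only through the compactness and the norm of $G$, which is why one proof covers both boundary conditions. The cost functional enters only through its continuity on $L^2(D)$.

## References

[1] P. M. Anselone. *Collectively Compact Operator Approximation Theory and Applications to Integral Equations.* Prentice-Hall, 1971.

[2] F. Bestehorn, C. Hansknecht, C. Kirches, and P. Manns. Non-uniform grid refinement for the combinatorial integral approximation. arXiv:2305.12846, 2023.

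[3] P. Billingsley. *Probability and Measure.* Wiley, third edition, 1995.

[4] S.-N. Chow and J. K. Hale. *Methods of Bifurcation Theory.* Springer, 1982.

[5] D. Colton and R. Kress. *Inverse Acoustic and Electromagnetic Scattering Theory.* Springer, third edition, 2013.

[6] I. G. Graham and S. A. Sauter. Stability and finite element error analysis for the Helmholtz equation with variable coefficients. *Mathematics of Computation*, 89:105–138, 2020. arXiv:1803.00966.

[7] J. Haslinger and R. A. E. Mäkinen. On a topology optimization problem governed by two-dimensional Helmholtz equation. *Computational Optimization and Applications*, 62(2):517–544, 2015.

[8] C. Kirches, F. Lenders, and P. Manns. Approximation properties and tight bounds for constrained mixed-integer optimal control. *SIAM Journal on Control and Optimization*, 58(3):1371–1402, 2020.

[9] C. Kirches, P. Manns, and S. Ulbrich. Compactness and convergence rates in the combinatorial integral approximation decomposition. *Mathematical Programming*, 188:569–598, 2021.

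[10] M. T. Köhler, L. Kröger, and C. Kirches. Randomized roundings for a mixed-integer elliptic control system. In *2025 American Control Conference*, pages 711–716, 2025. (An alternative to SUR that needs no space-filling curves; not used here.)

[11] S. Leyffer, P. Manns, and M. Winckler. Convergence of sum-up rounding schemes for the electromagnetic cloaking problem. Preprint ANL/MCS-P9268-1019, Argonne National Laboratory, December 2019.

[12] P. Manns. Relaxed multibang regularization for the combinatorial integral approximation. arXiv:2011.00205, version of March 2021.

[13] P. Manns and C. Kirches. Multidimensional sum-up rounding for elliptic control systems. *SIAM Journal on Numerical Analysis*, 58(6):3427–3447, 2020.

[14] S. Sager. *Numerical Methods for Mixed-Integer Optimal Control Problems.* Der andere Verlag, 2005.

[15] S. Sager, H. G. Bock, and M. Diehl. The integer approximation error in mixed-integer optimal control. *Mathematical Programming*, 133(1–2):1–23, 2012.
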